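# Dichotomy Theorem for Propositional Incremental Theories with Affine Subscripts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental theory in the sense of Babb and Lee describes a sequence of formulas, its $k$-expansions, and incremental solving searches for an expansion that has a stable model. Atoms may carry arithmetic functions of the step counter $t$ as subscripts. We ask for which functions one can decide whether the search succeeds. We answer this for propositional theories, not necessarily acyclic, and for every finite set of integer subscript functions $at+b$ ($a\ge1$) that contains $t$. The problem is decidable exactly when all slopes are 1, or all subscripts are compositions of functions with pairwise disjoint ranges whose slopes are positive powers of one integer $\ge2$. The successful values of $k$ then form an automatic set. In every other case the problem is r.e.-complete, even for stratified programs with one constraint. For instance, it is decidable for $t,2t,4t+1$ and undecidable for $t,2t,6t+1$, although the steps form a forest in both cases. For acyclic theories the second example is decidable.

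## 1 Introduction

Incremental answer set computation (Gebser et al. 2008) evaluates the formulas
$$B\wedge P[1]\wedge\dots\wedge P[k]\wedge Q[k]$$
for increasing $k$ and stops when one of them has a stable model. In the formulation of Babb and Lee (2012), the step formula $P[t]$ and the query $Q[t]$ contain atoms $p_{f(t)}$, where $f$ may be any arithmetic function. Their correctness results do not depend on which functions are used. The behavior of the search does, and this suggests a question: *for which sets of subscript functions can we decide whether the search stops?*

Two parts of the answer can be anticipated from earlier work. With subscripts $t+b$ we are in the setting of temporal deductive databases (Chomicki and Imieliński 1988) and of temporal answer set programming on finite traces (Cabalar et al. 2018), where finite automata apply. With both $t+1$ and $2t$ we expect undecidability, because adding doubling to monadic second-order successor arithmetic makes it undecidable (Robinson 1958; Elgot and Rabin 1966; Thomas 1975).

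Between these lie sets such as $\{t,2t,4t+1\}$ and $\{t,2t,6t+1\}$, in which each step shares atoms with one parent and two children. Programs that unfold into forests are a standard source of decidability (Rabin 1969; Eiter and Šimkus 2010), and the standard route to undecidability is through large grid minors (Seese 1991). One might therefore expect both sets to be decidable. We show that only the first one is. Cutting the forest off at a numerical bound $k$ lets a program simulate a grid that is absent from its dependency structure.

This is the main ingredient in a complete classification, for propositional theories, of the finite sets of affine subscripts with positive slopes that contain $t$. As in the theorems of Cobham (1969) and Villemaire (1992), multiplicative independence marks a boundary. It does not always cause undecidability in monadic settings: the monadic theory of the order with predicates for the powers of 2 and of 3 is decidable (Berthé et al. 2024). We know of no earlier classification of subscript functions, or of an undecidability result for these truncated forests.

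Section 2 reviews the background, and Section 3 states the dichotomy. Sections 4 and 5 treat its two sides. Section 6 shows that acyclicity moves the boundary. Proofs are collected in the appendix.

## 2 Preliminaries

### *2.1 Review: Incremental Theories*

We use the propositional case of the stable model semantics of Ferraris et al. (2011). A set $X$ of atoms is a *stable model* of $F$ if $X$ satisfies $F$ and no proper subset $Y$ of $X$ satisfies $F^*(Y)$. In $F^*(Y)$, atoms are evaluated in $Y$, the operation $^*$ commutes with $\wedge$ and $\vee$, and $(G\to H)^*$ holds if both $G^*\to H^*$ holds and $X$ satisfies $G\to H$. We write $\mathrm{SM}[F;\mathbf p]$ for the version in which $Y$ may differ from $X$ only on the atoms $\mathbf p$. Logic programs are identified with conjunctions of implications.

Atoms have the form $p_n$, where $p$ is a *family* and $n$ is an integer. An *incremental theory* (Babb and Lee 2012) is a triple $T=\langle B,P[t],Q[t]\rangle$ of formulas. Subscripts in $B$ are constants, and subscripts in $P[t]$ and $Q[t]$ are constants or functions of $t$. An atom written without a subscript is understood to have subscript 0. The *$k$-expansion* of $T$ is
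$$R_k=B\wedge P[1]\wedge\dots\wedge P[k]\wedge Q[k].$$

Order the components by $B\prec P[1]\prec P[2]\prec\cdots$ and $P[i]\prec Q[i]$. The theory is *acyclic* if, whenever $F\prec G$, every occurrence in $G$ of an atom of $F$ lies in the antecedent of an implication. For acyclic $T$ and $k\ge1$, the stable models of $R_k$ are the assignments that satisfy $\mathrm{SM}[F;\mathit{new}(F)]$ for each component $F$ of $R_k$. Here $\mathit{new}(F)$ consists of the atoms of $F$ that occur in no earlier component (Babb and Lee 2012, Lemma 4).

By a *stratified program with one constraint* we mean a theory that consists of normal rules, stratified at the level of families, together with a single constraint in $Q[t]$.

### *2.2 Review: Monadic Second-Order Logic*

The *$q$-type* of a structure records the monadic second-order (MSO) sentences of quantifier rank at most $q$ that it satisfies. Over a finite relational signature there are finitely many $q$-types. We use the following facts.

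- **(M1)** The $q$-type of a labeled tree with finitely many successor relations is computable from the label of the root and the $q$-types of the subtrees at its children. The $q$-type of a disjoint union is computable from the number of summands of each $q$-type, counted up to a computable threshold (Shelah 1975; Makowsky 2004).
- **(M2)** The $q$-type of the complete infinite tree with a constant label is computable (Rabin 1969).
- **(M3)** A set of finite words is MSO-definable iff it is regular, and the translations are effective (Büchi 1960).

A set of nonnegative integers is *$a$-automatic* if the base-$a$ representations of its members form a regular language. Every ultimately periodic set is $a$-automatic.

## 3 The Horizon Problem

A *subscript set* is a finite set $\mathcal F$ of functions $at+b$, with integers $a\ge1$ and $b$, that contains the identity function $t$. We call $a$ the *slope*. Ranges are taken over the integers, and a *shift* is a function $t+c$ with $c\ne0$. A theory is *over $\mathcal F$* if all its nonconstant subscripts belong to $\mathcal F$.

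*Definition 1 (Horizon)*
A *horizon* of $T$ is an integer $k\ge0$ such that $R_k$ has a stable model. The *horizon problem for $\mathcal F$* asks whether a given propositional theory over $\mathcal F$ has a horizon.

*Definition 2 (Tame Subscript Set)*
A subscript set $\mathcal F$ is *tame* if all its slopes are 1, or if there are an integer $a\ge2$ and a finite set $\mathcal G$ of affine functions with integer coefficients such that

- the slopes in $\mathcal G$ belong to $\{a,a^2,a^3,\dots\}$,
- the members of $\mathcal G$ have pairwise disjoint ranges, and
- every member of $\mathcal F\setminus\{t\}$ is a composition of members of $\mathcal G$.

*Theorem 1 (Dichotomy Theorem)*
Let $\mathcal F$ be a subscript set. If $\mathcal F$ is tame, then its horizon problem is decidable. Otherwise the problem is r.e.-complete, even for stratified programs with one constraint. It is decidable whether $\mathcal F$ is tame.

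Integers $a,a'\ge2$ are *multiplicatively independent* if $\log a/\log a'$ is irrational. A set with two such slopes is not tame. If there is no such pair, then all slopes are powers of one integer, and a version of Euclid's algorithm applies.

*Definition 3 (Reduction)*
Let the slopes of $\mathcal F$ be powers of $a\ge2$, not all equal to 1. Start with $\mathcal G=\mathcal F\setminus\{t\}$. While $\mathcal G$ contains no shift and has distinct members $f,g$ with intersecting ranges, name them so that the slope of $f$ is at most that of $g$, and replace $g$ by $f^{-1}\circ g$.

*Proposition 1*
The reduction terminates, and all functions that it produces have integer coefficients. If it ends without a shift, then $\mathcal F$ is tame.

*Example 1*

| Subscripts | Analysis | Horizon problem |
|---|---|---|
| $t,\ t-1,\ t+3$ | all slopes are 1 | decidable |
| $t,\ 2t,\ 2t+1$ | disjoint ranges, base 2 | decidable |
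| $t,\ 2t,\ 8t+2$ | reduces to $2t,\ 4t+1$ | decidable |
| $t,\ 2t,\ 4t+4$ | reduces to $2t,\ t+1$ | undecidable |
| $t,\ 2t,\ 6t+1$ | 2 and 6 are independent | undecidable |

## 4 Horizons over Tame Sets

*Theorem 2 (Automaticity of Horizons)*
Let $T$ be a propositional theory over a tame subscript set. If all slopes are 1, then the set of horizons of $T$ is ultimately periodic. Otherwise it is $a$-automatic, for the base $a$ of Definition 2. In both cases a finite automaton for this set can be computed from $T$.

Under the second condition the steps form a forest. The bound $k$ may cut this forest unevenly, but at each level there are only boundedly many different subtrees, and they can be read off the digits of $k$.

*Example 2*
Every $a$-automatic set is the set of horizons of an acyclic theory over $\{t,at,at+1,\dots,at+a-1\}$. Take a deterministic automaton for the set that reads the most significant digit first. Let $B$ assert the states reached on $0,\dots,a-1$. For each transition from $q$ to $q'$ on digit $i$, let $P[t]$ contain $q'_{at+i}\leftarrow q_t$. Let $Q[t]$ require an accepting state at $t$.

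## 5 Two Sources of Undecidability

### *5.1 A Shift Together with an Expanding Function*

*Theorem 3*
Let the slopes of a subscript set $\mathcal F$ be powers of one integer, not all equal to 1. If the reduction of $\mathcal F$ ends with a shift, then the horizon problem for $\mathcal F$ is r.e.-hard for programs that consist of negation-free rules and one constraint.

The shift moves the reading end of a queue, and the expanding function locates its writing end. Apart from the reduction, this is a logic programming version of the classical results on successor and doubling cited in the introduction.

### *5.2 Independent Slopes*

*Theorem 4 (Independent Slopes)*
If a subscript set $\mathcal F$ has two multiplicatively independent slopes, then its horizon problem is r.e.-hard for stratified programs with one constraint.

The theorem makes no assumption about ranges. If the members of $\mathcal F\setminus\{t\}$ have disjoint ranges, then the expansions of each theory have treewidth bounded independently of $k$, and the problem is still undecidable.

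Here is the idea. A program can compute a value at $n$ from the values at $f(n)$ and $g(n)$, starting from a default value beyond $k$. If the constant terms of $f$ and $g$ could be ignored, the value would depend only on $x=\log(k/n)$. It would obey an equation
$$\Phi(x)=\delta\big(\Phi(x-\alpha),\Phi(x-\beta)\big)$$
with $\alpha/\beta$ irrational. Such *Boolean delay equations* were studied by Ghil and Mullhaupt (1985), and irrational constants are known to cause undecidability for timed automata (Miller 2000).

Two obstacles have to be overcome. First, the constant terms cannot be ignored. The functions $f$ and $g$ need not commute, so two branches that stand for the same grid point may fall on different sides of $k$. The program cannot compare subtrees, and such an error could imitate a halting computation. We count the potential errors modulo a fixed number, and prove that along a suitable path this count cannot jump from zero to a positive multiple of the modulus.

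Second, the equation has no distinguished origin: it runs a cellular automaton on a Sturmian sequence. We use the long palindromes of such sequences (Droubay and Pirillo 1999) to select cells whose computations are protected from their neighbors. Competing computation zones are a familiar device for cellular automata; see, for example, Delacourt et al. (2011).

## 6 Acyclic Theories

Theorem 2 covers acyclic theories as a special case. The first source of undecidability also occurs for them.

*Proposition 2*
If a subscript set contains $t+c$ with $c>0$ and $at+b$ with $a\ge2$ and $b\ge0$, then its horizon problem is r.e.-complete for acyclic theories.

The programs of Theorem 4 are not acyclic, since step $n$ tests whether a later step is present. In general this cannot be avoided.

*Proposition 3*
Let $\mathcal F$ be a subscript set such that the members of $\mathcal F\setminus\{t\}$ have slopes greater than 1 and pairwise disjoint ranges. The horizon problem for acyclic propositional theories over $\mathcal F$ is decidable.

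Thus, over $\{t,2t,6t+1\}$, the condition that Babb and Lee introduced to justify incremental assembly also makes termination decidable.

## 7 Conclusion

For propositional theories over a subscript set, the horizon problem is undecidable for exactly two reasons: a shift can be derived alongside an expanding function, or two slopes are multiplicatively independent. The second reason applies even when the steps form a forest.

We have not given a complete classification for acyclic theories; Section 6 shows that it must differ from Theorem 1. Nor have we treated sets that omit $t$. These lead to further number-theoretic questions: over $\{2t,3t+1,3t+2\}$, for instance, steps are linked along the orbits of $n\mapsto\lfloor3n/2\rfloor+1$.

## Appendix A Proofs

A *word* over a set of functions is a finite sequence of them. We also use it to denote their composition. The empty word denotes the identity.

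### *A.1 Proof of Proposition 1*

Let $f(t)=a^et+b$ and $g(t)=a^{e'}t+b'$, with $1\le e\le e'$. Their ranges intersect iff $a^e$ divides $b'-b$. In that case
$$(f^{-1}\circ g)(t)=a^{e'-e}t+(b'-b)/a^e$$
has integer coefficients, and it is not the identity because $f\ne g$. Each replacement lowers the sum of the exponents in $\mathcal G$, so the reduction terminates.

Since $g=f\circ(f^{-1}\circ g)$, every member of $\mathcal F$ remains a word over $\mathcal G$. If the final $\mathcal G$ has no shift, then its slopes exceed 1 and its ranges are disjoint. ∎

### *A.2 Proof of Theorem 2*

If all slopes are 1, the definition of a stable model of $R_k$ can be written as an MSO sentence about a one-letter word whose length is $k$ plus a constant. The claim then follows from (M3).

Otherwise take $a$ and $\mathcal G$ from Definition 2. Write $a^{e(w)}$ for the slope of a word $w$ over $\mathcal G$. Let $E$ be the maximum of $e(g)$, and let $C-1$ be the maximum of $|g(0)|$, for $g\in\mathcal G$. Summing a geometric series gives
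$$w(n)=a^{e(w)}n+w(0),\qquad |w(0)|\le(C-1)a^{e(w)}.\tag{A1}$$

**The forest.** Choose $n_0>3C$ greater than all constant subscripts of $T$. The *children* of $n\ge n_0$ are the numbers $g(n)$ for $g\in\mathcal G$, and they all exceed $n$. As the ranges are disjoint, this makes the integers $\ge n_0$ a forest. Each of its trees is a copy of the tree of all words over $\mathcal G$. Label each node by the result of comparing it with $k$.

Choose $n_1>n_0$ greater than all subscripts in $B,P[1],\dots,P[n_0-1]$, and call the roots below $n_1$ *special*. The finitely many $k<n_1$ can be checked directly, so assume $k\ge n_1$. Let $\mathfrak F_k$ be the union of the trees with roots at most $k+C$, with a name for each special root.

There is one MSO sentence, computable from $T$, that holds in $\mathfrak F_k$ iff $k$ is a horizon. Indeed, represent the sets $X$ and $Y$ in the definition of a stable model by one set variable per family. Use Boolean variables for the finitely many relevant atoms with subscripts below $n_0$. For $t\ge n_0$, each nonconstant subscript of $P[t]$ or $Q[t]$ is a fixed descendant of $t$, and the labels express $t\le k$ and $t=k$. Each remaining subscript $\ge n_0$ is a fixed descendant of a special root. Let $q$ be the quantifier rank of this sentence.

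**The subtrees.** For $j\ge0$, $0\le\rho<a^j$ and an integer $d$, define a labeling $\mathfrak T(j,\rho,d)$ of the tree of words. A word $w$ gets the label

- "$<$" if $e(w)<j$,
- "$>$" if $e(w)>j$,
- the result of comparing $a^jd+w(0)$ with $\rho$ if $e(w)=j$.

By (A1), the labeling does not change if $d$ is replaced by the nearest integer in $[-C,C]$. We call this *clipping* $d$.

Consider the subtree at the child $g$ of the root, and put $e=e(g)$. If $e>j$, it has the constant label "$>$". Otherwise write $\rho=a^{j-e}r+\rho'$ with $0\le\rho'<a^{j-e}$. The subtree is then
$$\mathfrak T\big(j-e,\ \rho',\ a^ed+g(0)-r\big).$$
By (M1) and (M2), a finite automaton that reads the $j$ digits of $\rho$, least significant first, can therefore compute the $q$-types of all $\mathfrak T(j,\rho,d)$ with $|d|\le C$. It only needs to remember the last $E$ digits and the last $E$ tuples of types.

Put $k_j=\lfloor k/a^j\rfloor$. The *level* of $n\in[n_0,k+C]$ is the largest $j$ with $n\le k_j+C$. We claim that the labeled subtree at a node $n$ of level $j$ is $\mathfrak T(j,\ k\bmod a^j,\ n-k_j)$.

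- If $e(w)>j$, then $n>k_{j+1}+C$ and (A1) give $w(n)\ge a^{j+1}(k_{j+1}+2)>k$.
- If $e(w)<j$, then $w(n)<a^{j-1}(k_j+2C)<a^jk_j\le k$, because $k_j\ge n-C>2C$.
- If $e(w)=j$, then $w(n)-k=a^j(n-k_j)+w(0)-(k\bmod a^j)$.

**Counting the trees.** Whether a sufficiently large $n$ is a root depends only on $n\bmod a^E$. The nodes of level $j$ are those in $(k_{j+1}+C,\ k_j+C]$. Fix $d\in[-C,C]$ and count, up to the threshold in (M1), the nonspecial roots $n$ of level $j$ for which $n-k_j$ clips to $d$.

For a sufficiently large constant $L$, this count depends only on $\min(k_j,L)$ and $k_j\bmod a^E$. For $d>-C$ there is only one candidate. For $d=-C$ and $k_j\ge L$, the candidates form a long interval, which contains either no root or more roots than the threshold. If $L\ge an_1$, then $\min(k_j,L)$ also determines which special roots have level $j$, and their offsets from $k_j$.

These data are regular properties of the digits of $k$ from position $j$ upward. The types of the corresponding trees are regular properties of the digits below position $j$. By (M1), the $q$-type of $\mathfrak F_k$ is thus MSO-definable over the digit string of $k$. The theorem follows from (M3), and every step is effective. ∎

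### *A.3 Proofs of Theorem 3 and Proposition 2*

**Routes.** A *route* for an affine function $\varphi$ is a sequence of moves $f$ or $f^{-1}$, with $f\in\mathcal F$, that leads from every sufficiently large $n$ to $\varphi(n)$ through positive integers. Functions with routes are closed under composition.

Every function produced by the reduction has a route: for $f^{-1}\circ g$, follow the route of $g$ and then the route of $f$ backward. Reversing a route if necessary, we obtain one for a shift $\tau(t)=t+c$ with $c>0$.

Given a rule body *Body*, a family $p$, and a route of length $l$, a *link* consists of the following rules in $P[t]$, with fresh families $e^0,\dots,e^l$:
$$e^0_t\leftarrow\mathit{Body},\qquad p_t\leftarrow e^l_t,$$
$$e^i_{f(t)}\leftarrow e^{i-1}_t\ \text{ if move }i\text{ is }f,\qquad e^i_t\leftarrow e^{i-1}_{f(t)}\ \text{ if move }i\text{ is }f^{-1}.$$
In the union of all $P[t]$, if *Body* holds at a large $n$, the link derives $p_{\varphi(n)}$ from it and no other atom of $p$.

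**The queue.** Take $h\in\mathcal F$ with slope greater than 1. The map induced by $h$ modulo $c$ has a periodic point. So some power $H$ of $h$, with slope $A\ge2$, maps a residue class modulo $c$ into itself. Choose $N$ in this class so large that $h(n)>n$ for $n\ge N$ and all routes used below work from $N$ on. Call $N+cm$ *cell $m$*. Then $\tau$ sends cell $m$ to cell $m+1$, and $H$ sends it to cell $Am+r$ for a fixed $r\ge1$.

Consider deterministic machines with a finite control and a queue that initially holds one symbol. Each step removes one symbol and appends at most two. Reaching the halting state is r.e.-complete for such machines (Manna 1974). Add a padding symbol that leaves the state unchanged when read, and pad every appended word to length exactly $A$.

Use one family for each state and one for each symbol. Through separate families, asserted in $B$ and copied by $P[t]$, put the initial state and symbol in cell 0 and padding in cells $1,\dots,r-1$. For each transition from a state $s$ on a symbol $x$, add links with body $s_t,x_t$:

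- along $\tau$, to the next state;
- along $\tau^i\circ H$, to the $i$-th appended symbol, for $0\le i<A$.

Finally, add $\mathit{ok}_t\leftarrow\mathit{halt}_t$ and a link along $h$ with body $\mathit{ok}_t$ to the family $\mathit{ok}$. Let $Q[t]$ be the constraint $\leftarrow\mathit{not}\ \mathit{ok}_t$.

By induction on $m$, the least model of $B\wedge P[1]\wedge P[2]\wedge\cdots$ describes the run: before step $m$ the padded queue occupies cells $m,\dots,Am+r-1$, and the state is in cell $m$. If the machine does not halt, no atom $\mathit{ok}_n$ is derivable and there is no horizon. If it halts, some $\mathit{ok}_n$ is derivable from finitely many steps, and $h^j(n)$ is a horizon for all large $j$. This proves Theorem 3.

Under the hypotheses of Proposition 2, take $\tau=t+c$ and $h=at+b$. All routes then consist of forward moves $f$ with $f(t)>t$ for $t\ge1$. Each family that occurs in a head has a single head subscript, either $t$ or such an $f(t)$. It occurs in bodies only with subscript $t$, and it does not occur in $B$. Hence the theory is acyclic. Membership in r.e. is clear. ∎

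### *A.4 Proof of Theorem 4*

Fix $f,g\in\mathcal F$ with multiplicatively independent slopes. Throughout, $n_0\ge1$ is large enough that $f(n),g(n)>n$ for $n\ge n_0$. We write $[\,\cdot\,]$ for the truth value of a condition.

A *recursion* consists of a finite set $S$, a subset $S^+$, a default value $\square\notin S$, a finite set $W$ of nonempty words over $\{f,g\}$, and a function $\delta$ with values in $S$. For each $k$ it defines $\varphi(n)=\square$ for $n>k$ and
$$\varphi(n)=\delta\big([n=k],\ (\varphi(w(n)))_{w\in W}\big)\qquad(n_0\le n\le k).$$

*Lemma 1*
From a recursion one can compute a stratified program over $\mathcal F$ with one constraint whose horizons are the $k$ such that $\varphi(n)\in S^+$ for some $n\in[n_0,k]$.

*Proof*
By storing at $n$ the values at $w(n)$ for all words $w$ up to a fixed length, we may assume $W=\{f,g\}$. Let $B$ consist of the facts $\mathit{off}_n$ for $1\le n<n_0$. Let $Q[t]$ consist of the fact $\mathit{last}_t$ and the constraint $\leftarrow\mathit{not}\ \mathit{ok}$. Let $P[t]$ contain
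$$\mathit{in}_t\leftarrow\mathit{not}\ \mathit{off}_t,\qquad \mathit{ok}\leftarrow\mathit{val}^s_t\quad(s\in S^+),$$
and, for every argument tuple $(\epsilon,s,s')$ of $\delta$, the rule
$$\mathit{val}^{\delta(\epsilon,s,s')}_t\leftarrow\mathit{in}_t,\ \ell,\ \mathit{val}^s_{f(t)},\ \mathit{val}^{s'}_{g(t)}.$$
Here $\ell$ is $\mathit{last}_t$ or $\mathit{not}\ \mathit{last}_t$ according to $\epsilon$, and $\mathit{val}^\square_m$ abbreviates $\mathit{not}\ \mathit{in}_m$.

The rules are stratified. By downward induction on $n$, their stable model contains $\mathit{val}^s_n$ iff $n_0\le n\le k$ and $\varphi(n)=s$. ∎

**Three words.** Let $p_f\le p_g$ be the real fixed points of $f$ and $g$, exchanging the functions if necessary. For an integer $m\ge2$, put
$$h=f\circ g,\qquad v_+=g^{m+1}\circ f^m,\qquad v_-=f^m\circ g^{m+1}.$$
Let $A$ be the slope of $h$, and $V$ the common slope of $v_+$ and $v_-$. Put $\alpha=\log A$ and $\beta=\log V$. Then $\beta>2\alpha$, and $\alpha/\beta$ is irrational.

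Let $p$ be the fixed point of $h$. If $p_f=p_g$, all three words fix $p$. Otherwise $h(p_f)<p_f$ and $h(p_g)>p_g$, so $p_f<p<p_g$. In that case choose $m$ so that $f^m(p)>p_g$ and $g^{m+1}(p)<p_f$, which gives $v_-(p)<p<v_+(p)$.

In the coordinate $y=n-p$ we thus have $h(y)=Ay$ and $v_\pm(y)=Vy\pm\gamma_\pm(V-1)$, where $\gamma_+$ and $\gamma_-$ are both zero or both positive. Hence
$$h^i(v_\pm^j(y))=A^iV^j\big(y\pm\gamma_\pm(1-V^{-j})\big).\tag{A2}$$

Call a pair $(i,j)$ of nonnegative integers *ambiguous at $n$* if
$$h^i(v_-^j(n))\le k<h^i(v_+^j(n)).$$
Let $D(n)$ be the number of these pairs.

*Lemma 2*
There are constants $M$ and $n_0$ such that the following hold whenever $n\ge n_0$ and $k=h^s(n)$.

(a) Suppose $D(n)=0$, and let $w$ be a word with $i$ letters $h$ and $j$ letters $v_+$. Then $w(n)\le k$ iff $(s-i)\alpha-j\beta\ge0$.

(b) If $s=0$, then $D(n)=0$. If $s\ge1$ and $D(h(n))=0$, then $D(n)<M$.

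(c) For each fixed $s$, we have $D(n)=0$ for all sufficiently large $n$.

*Proof*
In the coordinate $y$, the bound $k$ is $A^sy$. Since $h\circ v_+\ge v_+\circ h$, we have
$$h^i(v_-^j(y))\le A^iV^jy\le w(y)\le h^i(v_+^j(y)).$$
If $(i,j)$ is not ambiguous, then either all four numbers exceed $A^sy$ or none does. This proves (a).

If $\gamma_\pm=0$, no pair is ambiguous and we are done. So assume $\gamma_\pm>0$, and put $\mu(i,j)=(s-i)\alpha-j\beta$. By (A2), the pair $(i,j)$ is ambiguous iff
$$-\gamma_-(1-V^{-j})\ \le\ y\,(e^{\mu(i,j)}-1)\ <\ \gamma_+(1-V^{-j}).$$
This is impossible for $j=0$. For $j\ge1$, the factor $1-V^{-j}$ lies in $[\frac12,1)$. Put $c_1=\frac14\min\gamma_\pm$ and $c_2=2\max\gamma_\pm$. For $y\ge c_2$ and $j\ge1$ we obtain
$$|\mu(i,j)|<c_1/y\ \Longrightarrow\ (i,j)\text{ is ambiguous}\ \Longrightarrow\ |\mu(i,j)|\le c_2/y.\tag{A3}$$
Choose $n_0$ so that $y\ge c_2$ and $2c_2/y<\alpha$ for all $n\ge n_0$.

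For fixed $s$, only finitely many pairs have $|\mu(i,j)|<1$, and no pair with $j\ge1$ has $\mu(i,j)=0$. So (c) follows from (A3).

If $s=0$, then $h^i(v_-^j(n))>n=k$ for $j\ge1$, so $D(n)=0$. Now let $s\ge1$ and $D(h(n))=0$. Take distinct pairs $(i,j)$ and $(i',j')$ that are ambiguous at $n$, with $j\ge j'$ and with values $\mu$ and $\mu'$. Since $|\mu-\mu'|<\alpha$, we have $j>j'$. Since $(s-i')\alpha=\mu'+j'\beta>0$, we have $i'\le s-1$. Therefore $i''=s-1-i'+i$ is nonnegative, and
$$\mu-\mu'=(s-1-i'')\alpha-(j-j')\beta.$$
The right side is the value of the pair $(i'',j-j')$ at the node $h(n)$, whose coordinate is $Ay$. That pair is not ambiguous, so (A3) gives $|\mu-\mu'|\ge c_1/(Ay)$.

The values of the pairs ambiguous at $n$ thus lie in an interval of length $2c_2/y$ and are at least $c_1/(Ay)$ apart. Any integer $M>1+2Ac_2/c_1$ satisfies (b). ∎

*Lemma 3*
From a Turing machine one can construct a one-dimensional cellular automaton of radius 1, with accepting states and with initial states $\iota(0),\iota(1)$, that behaves as follows when started on $(\iota(z_m))_{m\in\mathbb Z}$ for a binary sequence $z$.

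(a) If the machine does not halt on the blank tape, then no cell ever accepts.

(b) If it halts, $z$ is not periodic, and $z_m=z_{-m}$ for all $m$, then cell 0 eventually accepts.

*Proof*
We may assume that the machine never moves left of its starting square and halts only on that square. The automaton has two layers.

The first layer carries two copies of $z$, one moving left and one moving right. Every cell is initially *alive*, and it dies permanently when its two bits differ. So cell $m$ is alive at time $r$ iff $z_{m-d}=z_{m+d}$ for all $d\le r$.

In the second layer a cell holds a tape symbol, possibly a head with a state, and possibly an *end mark*. Initially every cell holds a blank, a head in the initial state, and an end mark. Heads act as in the machine, with the following exceptions.

1. A head on an end-marked cell that is about to move right waits as long as the right neighbor is alive. Otherwise it moves, taking the end mark along, and the right neighbor is overwritten by a blank with this head and the mark. This overwriting has priority over everything else.
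2. A living cell ignores the second layer of its left neighbor.
3. An end-marked cell ignores heads arriving from the right.

Any remaining conflict is resolved in an arbitrary fixed way. A cell *accepts* if it is alive and holds a halted head.

The *zone* of a living cell $m$ extends from $m$ to the first end mark at or after $m$. By induction on time, the zone contains exactly one head, has no living cell other than $m$, and holds a configuration of the run on the blank tape. Indeed, rules 2 and 3 protect its two ends, and rule 1 extends it only by a dead cell, which is made blank. This proves (a).

In case (b), cell 0 lives forever. Every other cell eventually dies, since symmetry about two different points would make $z$ periodic. Hence every wait in the zone of cell 0 is finite, and the run is completed there. ∎

*Proof of Theorem 4*
Given a Turing machine, take the automaton of Lemma 3, with local rule $\Delta$. Write $v$ for $v_+$. We describe a recursion with several components.

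**Certified nodes.** Let $L(n)$ count the $i\ge0$ with $h^i(n)\le k$. Let $N_\pm(n)$ count the pairs $(i,j)$ with $h^i(v_\pm^j(n))\le k$. These numbers are zero for $n>k$, and for $n_0\le n\le k$ they satisfy
$$L(n)=1+L(h(n)),\qquad N_\pm(n)=L(n)+N_\pm(v_\pm(n)).$$
Since $D=N_--N_+$, a recursion can compute $D$ modulo $M$.

Call $n\in[n_0,k]$ *certified* if $n=k$, or if $h(n)$ is certified and $D(n)\equiv0\pmod M$. By Lemma 2(b) and induction, a certified $n$ satisfies $D(n)=0$ and $k=h^s(n)$ for some $s$. By Lemma 2(c), for every $s$, each sufficiently large $n$ is certified when $k=h^s(n)$.

**Running the automaton.** At each $n\in[n_0,k]$ the recursion also stores two bits $b_1(n),b_2(n)$ and a state $\sigma(n)$ of the automaton.

- If $v(n)>k$, put $b_j(n)=[h^j(n)\le k]$ and $\sigma(n)=\iota(b_1(n))$.
- Otherwise put $b_j(n)=b_j(v(n))$ and $\sigma(n)=\Delta\big(\sigma(n^{(2)}),\sigma(n^{(1)}),\sigma(v(n))\big)$. Here $n^{(j)}$ is $v(h^j(n))$ if $b_j(n)=1$, and $h^j(n)$ if $b_j(n)=0$. If a required node exceeds $k$, use an arbitrary fixed state for it.

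Call $n$ *flagged* if $\sigma(n)$ is accepting, or if $v(n)\le k$ is flagged. Let $S^+$ consist of the values that indicate a certified and flagged node.

For a real $\rho$, define the binary sequence $z^\rho$ by
$$z^\rho_m=\big[(\rho+m\alpha)\bmod\beta\ \ge\ \alpha\big].$$
Let $\kappa_r(\rho)$ be the state of cell $-r$ at time $r$ in the run on $z^\rho$. The function $\kappa_r$ has period $\beta$, and
$$\kappa_{r+1}(\rho)=\Delta\big(\kappa_r(\rho-2\alpha),\ \kappa_r(\rho-\alpha),\ \kappa_r(\rho)\big).\tag{A4}$$

Let $n$ be certified, with $k=h^s(n)$. For a word $w$ with $i$ letters $h$ and $j$ letters $v$, put $x(w)=(s-i)\alpha-j\beta$. By Lemma 2(a), $w(n)\le k$ iff $x(w)\ge0$. We claim that if $x(w)=r\beta+\rho$ with $r\ge0$ and $0\le\rho<\beta$, then
$$b_l(w(n))=[\rho\ge l\alpha]\quad(l=1,2),\qquad\sigma(w(n))=\kappa_r(\rho).\tag{A5}$$

The proof is by induction on $r$. For $r=0$ the first clause of the definition applies and gives (A5). For $r\ge1$ the bits are copied from a node with value $(r-1)\beta+\rho$. Since $2\alpha<\beta$, the node $w(n)^{(l)}$ has value
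$$(r-1)\beta+\big((\rho-l\alpha)\bmod\beta\big),$$
whichever value $b_l$ takes. So (A5) follows from (A4).

**Correctness.** If the machine does not halt, then by (A5) and Lemma 3(a) no certified node is flagged, for any $k$.

Suppose that it halts. Since $\alpha/\beta$ is irrational, no number $\alpha/2+m\alpha$ is congruent to $0$ or $\alpha$ modulo $\beta$. The reflection $x\mapsto\alpha-x$ preserves the arc $(0,\alpha)$, so $z^{\alpha/2}$ is symmetric about 0. It is not periodic, because every rotation by a nonzero multiple of $\alpha$ has dense orbits. By Lemma 3(b), $\kappa_r(\alpha/2+r\alpha)$ is accepting for some $r$.

This state depends on finitely many bits of the sequence, and those bits are unchanged by a small change of $\rho$. So $\kappa_r$ is accepting on an open interval $J\subseteq(0,\beta)$. Choose $s$ with $s\alpha\ge r\beta$ and $s\alpha\bmod\beta\in J$, and put $j=\lfloor s\alpha/\beta\rfloor-r$. Choose $n$ so large that it is certified for $k=h^s(n)$. By (A5), $\sigma(v^j(n))$ is accepting, so $n$ is flagged.

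Thus the program given by Lemma 1 has a horizon iff the machine halts. ∎

### *A.5 Proof of Theorem 1*

Each $R_k$ is a finite propositional formula, so the horizon problem is r.e. If $\mathcal F$ is tame, the problem is decidable by Theorem 2.

Suppose that $\mathcal F$ is not tame. Then some slope exceeds 1. If two slopes are multiplicatively independent, Theorem 4 applies. Otherwise all slopes are powers of one integer. By Proposition 1 the reduction ends with a shift, and Theorem 3 applies.

Finally, a set to which Theorem 3 or Theorem 4 applies cannot be tame, by Theorem 2. So testing the slopes and running the reduction decides tameness. ∎

### *A.6 Proof of Proposition 3*

Let $\mathcal G=\mathcal F\setminus\{t\}$, which we may assume nonempty. Choose $\Lambda$ and $n_0\ge2$ so that $n_0$ exceeds all constant subscripts and $\frac32n\le g(n)\le\Lambda n$ for $n\ge n_0$ and $g\in\mathcal G$. The integers $\ge n_0$ form a forest, as in A.2. We check $k<n_0$ directly and assume $k\ge n_0$.

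By Section 2.1, stable models are built by choosing values for the new atoms of each component in turn. There are finitely many outcomes for $B,P[1],\dots,P[n_0-1]$. We treat each separately, so fix one.

**Messages.** The *message* to $n\ge n_0$ is the partial assignment made, before step $n$, to the atoms with subscript $n$. Messages range over a finite set $\Omega$ of partial assignments to families. A node that is not a root receives its message from its parent. A root $n$ has a fixed message $\omega_n$, which is empty for all but finitely many roots.

Let $X(n)$ be the set of messages for which all steps $\le k$ in the subtree of $n$ can be completed, including $Q[k]$ if $k$ is in that subtree. Then $k$ is a horizon for the fixed outcome iff $\omega_n\in X(n)$ for every root $n$. We have $X(n)=\Omega$ for $n>k$, and
$$X(n)=\Psi\big((X(g(n)))_{g\in\mathcal G}\big)\qquad(n<k).$$
Here $\Psi$ returns the messages under which $P[n]$ has a stable choice that sends every child a message in the corresponding set. The function $\Psi$ is monotone. Both $\Psi$ and the set $X(k)$ are computable and independent of $n$ and $k$.

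The sequence $X_0=\Omega$, $X_{d+1}=\Psi(X_d,\dots,X_d)$ decreases, so it reaches a fixed point $X_D$. Call $n$ *deep* if $w(n)<k$ for all words $w$ of length at most $D$. By monotonicity, $X(n)\subseteq X_D$ for deep $n$. By downward induction, $X(n)\supseteq X_D$ if $k$ is not in the subtree of $n$.

Hence $k$ is a horizon for the fixed outcome iff both of the following hold.

1. Every deep root $n$ has $\omega_n\in X_D$, and every other root has $\omega_n\in X(n)$.
2. The root $n^*$ of the tree containing $k$ has $\omega_{n^*}\in X(n^*)$.

**Deciding the conditions.** Choose $L$ with $(3/2)^L>\Lambda^{D+1}$. If $w(n)\le k$ for some word $w$ of length $L$, then $n$ and its children are deep. So for a node $n$ that is not deep, $X(n)$ is determined by comparing $k$ with finitely many affine functions of $n$. The same is true when $k=w(n)$ for a word $w$ of length at most $L$: each child off the path to $k$ either is not deep or has the value $X_D$.

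Consequently, condition 1 is definable in Presburger arithmetic as a property of $k$. So is condition 2 for those $k$ within distance $L$ of their root, and we can decide whether such a $k$ satisfies both.

Every other $k$ has the form $w(n)$ with $n=u(n^*)$, where $w$ has length $L$. All children off the path from $n^*$ to $n$ have the value $X_D$. Therefore $X(n^*)=\Psi_u(X(n))$, where $\Psi_u$ is the composition, along $u$, of the maps
$$Y\mapsto\Psi(X_D,\dots,Y,\dots,X_D).$$

For each $w$ and $Y$, consider the set of $n$ such that $k=w(n)$ satisfies condition 1 and $X(n)=Y$. It is Presburger-definable, hence effectively ultimately periodic (Ginsburg and Spanier 1966). Choose a threshold and a period that work for all these sets, for the set of roots, and for $n\mapsto\omega_n$. Identify numbers above the threshold that are congruent modulo the period. This equivalence has finitely many classes and is preserved by every $g\in\mathcal G$.

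There are also only finitely many maps $\Psi_u$. A finite search, extending $u$ one letter at a time, therefore finds all attainable triples consisting of the class of $n^*$, the class of $u(n^*)$, and $\Psi_u$. These triples determine whether some $k$ satisfies both conditions. ∎
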